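# On the Computational Power and Non-Elementary Convergence Time of Saturated-Linear Continuous-Time Hopfield Nets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Continuous-time symmetric Hopfield nets with saturated-linear units, rational weights and noise-free dynamics are studied. Such nets are known to simulate polynomial space and to have exponentially long transients. It is shown that $n+O(\log T)$ units can simulate $T$ steps of a fixed Turing machine on inputs of length $n$, whatever space it uses, and that polynomial-size nets running for exponential time recognize exactly EXP/poly. Furthermore, a net of $2k+12$ units with $O(k)$-bit weights can have a convergence time that is a tower of $2^k$ exponentials, on a set of initial states of volume $2^{-O(k^2)}$. Conversely, outside a set of initial states of volume $\delta$, the convergence time of any net encoded by $M$ bits is at most a tower of $2^{M^{O(1)}}$ exponentials with $1/\delta$ on top.

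**Keywords:** continuous-time Hopfield net, Lyapunov function, analog computation, computational power, convergence time

## 1 Introduction

This paper concerns the continuous-time neural model of Cohen and Grossberg (1983) and Hopfield (1984), with symmetric rational weights, the saturated-linear activation function and no noise. Such a net descends an energy function and converges. Two basic questions are how long the descent can take and what can be computed on the way.

For binary discrete-time Hopfield nets, the worst-case convergence time is exponential (Goles and Martínez, 1989) and polynomial-size families recognize PSPACE/poly (Orponen, 1996). Šíma (2000) carried both lower bounds over to continuous time; see also Šíma and Orponen (2003a, 2003b) and the survey by Bournez and Campagnolo (2008). He asked for upper bounds on the power of continuous-time networks, and whether his exponential bound on the convergence time can be matched or increased. Three results addressing these questions will be proved.

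First, $T\ge n$ steps of a fixed Turing machine on inputs of length $n$ can be simulated by $n+O(\log T)$ units in time $T^{O(1)}$ (theorem 1). In the earlier simulations the size of the net grows with the space used by the machine. Together with an upper bound, this shows that polynomial-size nets running for exponential time recognize exactly EXP/poly (corollary 1). They are therefore strictly stronger than their binary counterparts unless PSPACE = EXP, since EXP ⊆ PSPACE/poly would imply that equality (Karp and Lipton, 1980).

Second, the convergence time is not bounded by any elementary function of the size. In a net of $2k+12$ units with $O(k)$-bit weights, a unit can still swing from one saturation to the other after a time given by a tower of $2^k$ exponentials (theorem 2). This happens on an open set of initial states and, with one more unit, from the zero state.

Third, a tower of exponential height is also an upper bound once a small set of initial states is excluded (theorem 3). If a set of volume $2^{-M^3}$ may be discarded, theorems 2 and 3 show that the worst convergence time of nets encoded by $M$ bits is a tower of height $2^{M^{\Theta(1)}}$.

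Several ingredients have predecessors. Driving a symmetric net by an internal clock is the idea of Orponen (1996) and Šíma (2000), although the clock used here is different. It combines the standard quadratic penalty for complementarity constraints with the sawtooth obtained by iterating the tent map (see Telgarsky, 2016). Tapes are coded by real numbers following Siegelmann and Sontag (1995). Šíma et al. (2000) proved universality of *discrete-time* analog symmetric nets with an *external* clock. Charge sharing and differential signals are borrowed from switched-capacitor circuits.

A related line of work concerns long-time dynamics. Chen and Huang (2026) construct bounded polynomial differential equations, with no symmetry requirement, whose convergence modulus is a $k$-fold exponential at depth about $k$. Finite trajectory length for symmetric nets, by Łojasiewicz's method, is due to Forti and Tesi (2004, 2006). Applying that method to the direction of a trajectory is the approach of Kurdyka et al. (2000). Sussmann (1982) bounds the number of switches of piecewise analytic systems on bounded time intervals, whereas on unbounded ones a piecewise linear system may switch forever (Shen et al., 2010). Section 6 needs, and proves, an explicit bound on the whole time axis.

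Section 2 fixes the model. The simulating net is constructed in section 3 and verified in section 4. Section 5 proves the lower bound on the convergence time, and section 6 the upper bounds. Section 7 lists what remains open.

## 2 Preliminaries

A *net* of $d$ units is given by a symmetric rational matrix $W$ and a rational bias vector $\beta$. Its *size* $M\ge d$ is the number of bits encoding them. The state $y(t)\in[0,1]^d$ evolves by

$$\dot y=x-y,\qquad x=\sigma(\xi),\qquad \xi=Wy+\beta, \tag{2.1}$$

where $\sigma$ clips each coordinate to $[0,1]$. Unit $p$ is *saturated* at 0 or 1 if its *excitation* satisfies $\xi_p\le0$ or $\xi_p\ge1$, respectively. The *energy* $E(y)=\frac12y\cdot(I-W)y-\beta\cdot y$ satisfies $\xi=y-\nabla E(y)$. Conversely, every rational quadratic polynomial $E$ defines a net by this formula.

A *cell* is a closed polyhedron obtained by choosing, for each unit, one of the conditions $\xi_p\le0$, $0\le\xi_p\le1$, $\xi_p\ge1$. System 2.1 is affine in each cell. The *convergence time* of a trajectory is the least time after which it stays in one cell. No unit passes from $\xi_p<0$ to $\xi_p>1$, or back, after this time.

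A net *decides* a subset of $\{0,1\}^n$ in time $t^\star$ if the following holds. The input is the initial state of $n$ input units, and all other units start at 0. For all $t\ge t^\star$, an output unit has state at least $2/3$ if the input belongs to the set, and at most $1/3$ otherwise. EXP/poly is the class of languages decidable in time $2^{n^{O(1)}}$ with polynomial advice.

Norms are Euclidean, $u^\pm=\max(\pm u,0)$, the standard basis vectors are $\mathbf e_i$, and $\exp^{(j)}$ is the $j$-fold iterated exponential. The name of a unit also denotes its state. A direction $v$ is *feasible* at a point of the cube if small positive steps along $v$ stay in the cube.

**Lemma 1** *Let the excitations be $\xi=y-\nabla E(y)+f(t)$, where the external input $f$ is $C^1$ and $|f|,|f+\dot f|\le\phi$. Then, for almost all $t$,*

$$\frac{d}{dt}\Big(E(x)+\tfrac12|\dot y|^2\Big)\le\tfrac12\big(\phi^2-|\dot y|^2\big). \tag{2.2}$$

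*For all $t$ and every $v$ feasible at $x(t)$,*

$$-\nabla E(x)\cdot v\le(\|W\|\,|\dot y|+\phi)\,|v|. \tag{2.3}$$

**Proof:** The definitions give

$$\nabla E(x)=(x-\xi)-W\dot y+f=(x-\xi)-\dot\xi+f+\dot f .$$

Since $(x-\xi)\cdot v\ge0$, inequality 2.3 follows. For almost all $t$, each unit has either $\dot x_p=0$, or $x_p=\xi_p$ and $\dot x_p=\dot\xi_p$. Hence

$$\frac d{dt}E(x)=-|\dot x|^2+\dot x\cdot(f+\dot f)\le\tfrac12(\phi^2-|\dot x|^2). \tag{2.4}$$

Adding $\frac d{dt}\frac12|\dot y|^2=\dot y\cdot(\dot x-\dot y)\le\frac12(|\dot x|^2-|\dot y|^2)$ gives 2.2. ∎

A rational initial state can be moved into the weights.

**Lemma 2** *Let $y^*$ be rational, and let $y(t)$ be a trajectory with $y(0)-y^*\in[0,1]^d$. There is a net with one more unit, started at 0, in which the old units follow $y(t)-e^{-t}y^*$ and have the same excitations as before.*

**Proof:** Connect the new unit to the old ones by the weights $-Wy^*$, and add $Wy^*$ to their biases. Give the new unit a bias that keeps it saturated at 1. Its state is then $1-e^{-t}$, and substitution into 2.1 proves the claim. ∎

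## 3 Constructing the Simulating Network

**Theorem 1** *Let a fixed deterministic Turing machine decide a language $L$ in time $T(n)\ge n$. For every $n\ge2$, the set $L\cap\{0,1\}^n$ is decided in time $T(n)^{O(1)}$ by a net with $n+O(\log T(n))$ units and parameters of $O(n+\log T(n))$ bits. Given $n$ and $T(n)$, the net can be constructed in time polynomial in $n+\log T(n)$.*

The net consists of a clock, the input units and a subnetwork of constant size. The clock makes this subnetwork repeat a fixed program acting on a few real registers. The construction is given here, and the proof is completed in section 4.

### 3.1 The Clock Network

A *clock* has units $\theta,a_1,b_1,\dots,a_s,b_s$. It is specified by rational affine forms $\ell_1,\dots,\ell_s$. The form $\ell_j$ depends only on $\theta$ and the earlier pairs, and the absolute values of its nonconstant coefficients sum to at most 4.

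The *track* $\gamma(\theta)$, $0\le\theta\le1$, is the polygonal curve defined recursively by $a_j=\ell_j^+$, $b_j=\ell_j^-$. It is required that $|\ell_j|\le\frac12$ on the track. The polynomial

$$P=\sum_{j=1}^s\Big(\tfrac12\Delta_j^2+a_jb_j\Big),\qquad \Delta_j=a_j-b_j-\ell_j, \tag{3.1}$$

is nonnegative on the cube and vanishes there exactly on the track. The energy of the clock is $P-\varepsilon\theta$ for a small $\varepsilon>0$. Thus the track is the floor of a slightly tilted valley.

Let $\langle u\rangle$ be the distance from $u$ to the nearest integer, and let $\varphi:[0,1]\to[0,1]$ be affine. A *sawtooth chain* consists of the forms

$$\ell_1=\varphi(\theta)-\tfrac12,\qquad \ell_{j+1}=2(a_j+b_j)-\tfrac12 .$$

Since $|\frac12-2\langle u\rangle|=\frac12-\langle2u\rangle$, induction shows that on the track

$$\tfrac12-a_{j+1}-b_{j+1}=\langle2^j\varphi(\theta)\rangle. \tag{3.2}$$

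### 3.2 The Register Program

The following result of Siegelmann and Sontag (1995) is used. For the given machine there are a rational matrix $A$ and a rational vector $c$ such that the iteration $z\mapsto\sigma(Az+c)$, started for input $u$ at

$$z^0=\Big(\sum_{i=1}^n(2u_i+1)4^{-i},\,1,\,0,\dots,0\Big),$$

produces the answer bit within $O(T(n))$ steps. By adding a latching coordinate, it may be assumed that a coordinate $z_{\rm ans}$ holds this bit from then on.

This iteration will be executed on a vector $w$ of registers. An *instruction* is a vector $h$ of the form $\mathbf e_i$ or $\mathbf e_i\pm\mathbf e_j$, $i\ne j$. Its *ideal effect* is orthogonal projection onto $h^\perp$. Thus $\mathbf e_i$ *clears* a register, while $\mathbf e_i-\mathbf e_j$ *shares* two registers, replacing both by their mean.

There is one exception. Register $w_0$ is a rectifier, which will only be cleared, or shared with some $w_i$ at a moment when $w_0=0$. The ideal effect of this sharing is to set both registers to $w_i^+/2$. No ideal effect increases $|w|$.

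Besides $w_0$ there are data registers and two scratch registers. The rectifier and the scratch registers are zero between assignments. The following operations are available, up to multiplying all registers by a common power of $\frac12$.

- To halve a register, share it with the second scratch register and clear the latter. To double a register, halve all the other registers in use.
- To execute $w_i:=w_i\pm w_j$, let $w'$ be the first scratch register. Project onto $w'=\pm w_j$ and double both. Then share $w_i$ with $w'$, clear $w'$, and double $w_i$.
- To execute $w_i:=w_i^+$, share $w_i$ with $w_0$, clear $w_0$, and double $w_i$.

Let the data registers hold a positive multiple $(Z,\alpha)$ of $(z,1)$, intermediate results, and an answer $w_1$. If $q$ is a common denominator of $A$ and $c$, one iteration is performed by

$$Y:=qAZ+qc\alpha,\qquad \alpha:=q\alpha,\qquad Z:=Y^+-(Y-\alpha\mathbf 1)^+,\qquad w_1:=2Z_{\rm ans}-\alpha .$$

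These assignments are positively homogeneous and have integer coefficients. They are therefore realized, up to a common factor, by a fixed list of instructions $h_1,\dots,h_J$, called a *round*.

Let $w^0$ hold $(z^0,1)$ and zeros elsewhere, so that $|w^0|\le2$. Choose a sufficiently large $N=2^k=\Theta(T(n))$. After $N$ ideal rounds,

$$w_1=\rho^N\ \text{ if }u\in L,\qquad w_1=-\rho^N\ \text{ otherwise}, \tag{3.3}$$

where $\rho>0$ depends only on the machine.

### 3.3 The Simulating Subnetwork

Put $\omega=1/(J+1)$ and $\tau=2N\theta$. For each $i=1,\dots,J$, the clock has a sawtooth chain of $k+3$ pairs with $\varphi=(\tau+1-i\omega)/(4N)$. By 3.2, this provides an affine form $p_i$ equal to $\langle\tau-i\omega\rangle$ on the track. One further pair $(a_*,b_*)$ has the form $\theta-\frac12$. Hence $s=O(\log N)$. Define the *gate signals*

$$G_i=\frac\omega4-p_i-2Na_*\quad(1\le i\le J),\qquad G_{J+1}=\tau-N-\frac\omega4 .$$

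Let $h_{J+1}=-\mathbf e_1$. The following units are added, each labeled by a vector $h_p$ in register space:

- a pair of *gate units* $i^+,i^-$ with labels $h_i,-h_i$, for each $i=1,\dots,J+1$;
- a unit $\varrho$ with label $\mathbf e_0$;
- the $n$ input units, and one *loading unit* started at 1.

Put $V=\sum_p y_ph_p$, summed over these units. Since $w^0$ is affine in the input, the input and loading units can be given labels of total length $O(\kappa)$ such that $V(0)=\kappa w^0$. Here $\kappa>0$ is a small parameter.

Finally, there is an output unit $o$. Writing $F=y_{(J+1)^+}-y_{(J+1)^-}$, the excitations are

$$\begin{aligned}
\xi_{i^\pm}&=\eta G_i\pm\delta_i, &\qquad \delta_i&=-\tfrac12h_i\cdot V\quad(i\le J),\\
\xi_\varrho&=-\tfrac12V_0, & \delta_{J+1}&=\tfrac12V_1+\kappa y_o,\\
\xi_o&=2y_o+\kappa F, & \xi_p&=-1-\tfrac12h_p\cdot V\quad(p\text{ input or loading}).
\end{aligned} \tag{3.4}$$

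The weight between labeled units $p,p'$ is $-\frac12h_p\cdot h_{p'}$, and the weights between $o$ and $(J+1)^\pm$ are $\pm\kappa$ in both directions. The connections with the clock are also made symmetric, so the clock receives the input

$$f=\eta\sum_i(y_{i^+}+y_{i^-})\nabla G_i. \tag{3.5}$$

Take $\varepsilon=N^{-c_0}$, $\eta=\varepsilon^3$ and $\kappa=\varepsilon^4$, where $c_0$ is a sufficiently large integer depending only on the machine. The clock starts at $\gamma(0)$, and the gate units, $\varrho$ and $o$ start at 0. Lemma 2 afterwards moves the initial states of the clock and the loading unit into the weights.

Informally, the registers are $e^tV/\kappa$. The clock acts equally on both units of a gate pair, so its comparatively large signals cancel exactly in $V$.

## 4 Formal Verification

### 4.1 Motion of the Clock

The next two lemmas apply to any clock with $s$ pairs.

**Lemma 3** *There is an integer $\Lambda=2^{O(s)}$ such that at every point of the cube:*

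*(i) The distance to $\gamma(\theta)$ is at most $\Lambda\sqrt P$.*

*(ii) If all $a_j,b_j<1$, some feasible $v$ satisfies $\nabla P\cdot v\le-P$ and $|v|\le\Lambda\sqrt P$.*

*(iii) If moreover $\theta<1$, some feasible $v$ satisfies $v_\theta=1$, $\nabla P\cdot v\le0$ and $|v|\le\Lambda$, and has $v_{a_j}>0$ only when $b_j=0$.*

**Proof:** Let $\mu_j=\min(a_j,b_j)$. Then $\mu_j\le\sqrt P$, $|\Delta_j|\le\sqrt{2P}$, and

$$a_j=(\ell_j+\Delta_j)^++\mu_j,\qquad b_j=(\ell_j+\Delta_j)^-+\mu_j .$$

Induction on $j$ gives (i).

The difference $a_j-b_j$ can be changed at any prescribed rate by a feasible move that does not increase $a_jb_j$. To raise it, lower $b_j$ if $b_j>0$, and otherwise raise $a_j$. Lowering it is symmetric.

For (iii), put $v_\theta=1$ and prescribe the rate $\nabla\ell_j\cdot v$ successively for $j=1,\dots,s$. Every $\Delta_j$ then has derivative zero.

For (ii), put $v_\theta=0$. For successive $j$, lower both $a_j$ and $b_j$ at rate $\mu_j$, and add a move of the above kind with rate $\nabla\ell_j\cdot v-\Delta_j$. Then $\frac12\Delta_j^2$ has derivative $-\Delta_j^2$, and $a_jb_j$ has derivative at most $-\mu_j(a_j+b_j)\le-a_jb_j$. Both norm bounds follow by induction. ∎

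**Lemma 4** *There is $\Gamma=2^{O(s)}$ with the following property. Let $0<\varepsilon\le\Gamma^{-2}$. Start the clock at $\gamma(0)$ with an external input satisfying $|f|,|f+\dot f|\le\varepsilon^2$. Then for all $0\le t\le t'$,*

$$|y(t)-\gamma(\theta(t))|\le\Gamma\varepsilon,\qquad |\dot\theta(t)|\le\Gamma\varepsilon,\qquad
\theta(t')\ge\min\Big\{1,\ \theta(t)+\frac{\varepsilon(t'-t)}\Gamma\Big\}-\Gamma\varepsilon .$$

**Proof:** Let $C$ denote numbers of size $2^{O(s)}$, independent of $\varepsilon$, and put $H=P(x)+\frac12|\dot y|^2$.

First apply lemma 1 with energy $P$, counting the tilt as part of the input, so that $\phi=2\varepsilon$. The point $\gamma(0)$ minimizes $P$ on the cube, whence $|\dot y(0)|\le2\varepsilon$. Consider the time before any of the coordinates $a_j,b_j$ of $x$ reaches $\frac34$. Whenever $|\dot y|\le2\varepsilon$, inequality 2.3 and lemma 3(ii) give $H\le C\varepsilon^2$. At other times $H$ is decreasing, by 2.2. Hence $H\le C\varepsilon^2$ throughout, and by lemma 3(i) the value $\frac34$ is never reached. Since $\gamma$ is $C$-Lipschitz, the first two bounds follow.

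Next apply lemma 1 with energy $P-\varepsilon\theta$ and $\phi=\varepsilon^2$. The function $\psi=x_\theta-H/\varepsilon$ is within $C\varepsilon$ of both $x_\theta$ and $\theta$. If $\psi<1-C\varepsilon$, then $x_\theta<1$, so 2.3 and lemma 3(iii) give $|\dot y|\ge\varepsilon/C$. By 2.2,

$$\dot\psi\ge\frac{|\dot y|^2-\varepsilon^4}{2\varepsilon}\ge\frac\varepsilon C$$

at almost all such times. This gives the third bound. ∎

### 4.2 Executing an Instruction

The input and loading units are always saturated at 0, since $V$ is bounded and their labels are $O(\kappa)$. For a gate pair,

$$x_{i^+}-x_{i^-}=2g_i(t)\delta_i$$

with a measurable $g_i(t)\in[0,1]$. One can take $g_i=0$ when $\eta G_i<-|\delta_i|$, and $g_i=1$ when $|\delta_i|<\eta G_i<1-|\delta_i|$. The gate is then called *closed* or *open*, respectively. Equations 3.4 give exactly

$$\dot V=-V-\sum_{i=1}^{J+1}g_i\,(h_i\cdot V)\,h_i+\sigma(-V_0/2)\,\mathbf e_0-2\kappa g_{J+1}y_o\,\mathbf e_1. \tag{4.1}$$

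Thus $V\cdot\dot V\le-|V|^2+2\kappa|V|$. It follows that $|V|\le2\kappa$ and $|\delta_i|\le3\kappa$ at all times.

Suppose all gates other than one gate $i\le J$ are closed. With $h=h_i$ and $g=g_i$, the vector $w=e^tV/\kappa$ then obeys

$$\dot w=-g(t)\,(h\cdot w)\,h+\tfrac12w_0^-\,\mathbf e_0. \tag{4.2}$$

**Lemma 5** *Let an instruction $h$ of the ideal computation take $\bar w$ to $\bar w'$. Let 4.2 hold on $[t,t']$, with $g=1$ on a subinterval of length $\ell$. Then*

$$|w(t')-\bar w'|\le|w(t)-\bar w|+e^{-\ell/5}|\bar w| .$$

**Proof:** The right side of 4.2 is the negative gradient of a convex function. Hence, for the given function $g$, the distance between two solutions never increases. It suffices to treat the solution starting at $\bar w$.

Unless $h$ shares $\bar w_0=0$ with some $\bar w_i<0$, the segment from $\bar w$ to $\bar w'$ lies in $w_0\ge0$. The solution follows this segment, and its distance to $\bar w'$ decays at rate $g|h|^2\ge g$.

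In the remaining case, the solution of

$$\dot w_i=g(w_0-w_i),\qquad \dot w_0=g(w_i-w_0)-\tfrac12w_0$$

stays in the quadrant $w_i,w_0\le0$, and so solves 4.2. The norm of $(w_i,w_0)$ never increases. It decays at rate at least $\frac15$ while $g=1$, because $(w_i-w_0)^2+\frac12w_0^2\ge\frac15(w_i^2+w_0^2)$. ∎

### 4.3 Timing

The input 3.5 satisfies $|f|,|f+\dot f|=O(\eta N)\le\varepsilon^2$. Hence lemma 4 applies, with $\Gamma=N^{O(1)}$. For large $c_0$, every $G_i$ is within $\omega/20$ of its value at $\gamma(\theta)$. Also $|\delta_i|\le\eta\omega/20$ and $\eta G_i<\frac12$, and $\tau$ never falls more than $\omega/8$ below an earlier value.

Put $l^*=N(J+1)$. The *centers* of a gate $i\le J$ are the numbers $l\omega$ with $0<l<l^*$ and $l\equiv i\pmod{J+1}$. By the definition of $G_i$, the gate is open when $\tau$ is within $\omega/8$ of one of its centers. It is closed when $\tau$ is at least $3\omega/8$ away from all of them. Gate $J+1$ is closed for $\tau\le N$ and open for $\tau\ge N+\frac12$.

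Let $t_l$ be the first time that $\tau=(l-\frac12)\omega$. All gates are closed before $t_1$. For $1\le l<l^*$, on $[t_l,t_{l+1}]$ one has

$$(l-\tfrac58)\omega\le\tau\le(l+\tfrac12)\omega .$$

So all gates are closed except the one with center $l\omega$, if there is one. By the speed bound in lemma 4, that gate is open for a time at least $\ell=\omega/(16N\Gamma\varepsilon)$. On an interval with all gates closed, the ideal state is an equilibrium of 4.2, so the error does not increase.

The instructions are thus executed in the correct order. By lemma 5, the error at time $t_{l^*}$ is at most $2NJe^{-\ell/5}$, which is less than $\rho^N/2$ for large $c_0$. By 3.3, the number $\zeta=w_1(t_{l^*})$ satisfies $|\zeta|\ge\rho^N/2$ and is positive exactly when the input belongs to $L$.

### 4.4 The Output

Up to time $t_{l^*}$, both $F$ and $y_o$ are zero. Afterwards gates $1,\dots,J$ remain closed, so $V_1=\kappa\zeta e^{-t}-F$. With $g=g_{J+1}$,

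$$\dot F=-(1+g)F+\kappa g\,(\zeta e^{-t}+2y_o),\qquad \dot y_o=-y_o+\sigma(2y_o+\kappa F).$$

If $\zeta<0$, the unique solution for the given $g$ has $F\le0$ and $y_o\equiv0$.

If $\zeta>0$, then $F\ge0$. By lemma 4, $g=1$ from time $\Gamma/\varepsilon=N^{O(1)}$ on. Integrating the two equations for two further time units gives $y_o\ge\exp(-N^{O(1)})$. Since $\dot y_o\ge\min(y_o,1-y_o)$, the output exceeds $2/3$ from time $N^{O(1)}$ on.

The bounds on the number of units, the parameters and the construction time follow from section 3. This completes the proof of theorem 1. ∎

## 5 Convergence Time Lower Bound

The lower bound comes from a race between two decaying signals. A unit switched off at time $t_j$ leaves an inhibitory residue of order $e^{-(t-t_j)}$. A unit fed by an older and weaker residue carries a signal of order at most $e^{-t_j/2}(1+t-t_j)e^{-(t-t_j)}$. The second signal eventually wins, but only after a delay of order at least $e^{t_j/2}$. The clock will be made to wait for this event in every period.

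**Theorem 2** *For every $k\ge1$ there is a net with $2k+12$ units and parameters of $O(k)$ bits, together with an open set of initial states of volume $2^{-O(k^2)}$, such that the following holds. From each of these states, some excitation passes from a negative value to a value above 1 after time $\exp^{(2^k)}(0)$. With one more unit, the same happens from the zero initial state.*

**Proof:** Take a clock with one sawtooth chain of $k+1$ pairs and $\varphi(\theta)=\theta$. Then $p=\frac12-a_{k+1}-b_{k+1}$ equals $\langle2^k\theta\rangle$ on the track. Add three pairs $(S,\bar S)$, $(R,\bar R)$, $(Q,\bar Q)$, with the respective forms $p-0.4$, $0.3-p$ and $0.1-p$.

Outside the clock, add units $r,r',g$, and write $m=(r+r')/2$ and $D=r-r'$. Let $\varepsilon=2^{-c_1k}$ for a large integer constant $c_1$, and let $\lambda=\varepsilon/(80\Lambda)$. The energy is

$$E=P-\varepsilon\theta+2S(1-m)+2Qm+40\lambda Rm-\lambda m^2+\tfrac14(D^2-gD+2g^2). \tag{5.1}$$

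With $c=(1+\lambda)m+S-Q-20\lambda R$, differentiation gives

$$\begin{aligned}
\xi_r&=c+g/4, & \xi_S&=p-0.4-2(1-m), & \xi_{\bar S}&=0.4-p,\\
\xi_{r'}&=c-g/4, & \xi_Q&=0.1-p-2m, & \xi_{\bar Q}&=p-0.1,\\
\xi_g&=D/4, & \xi_R&=0.3-p-40\lambda m. &&
\end{aligned} \tag{5.2}$$

Let $y^*=(\gamma(0),0,0,0)$. The initial states are the interior points of the cube that have $D>0$ and differ from $y^*$ by less than $\varepsilon$ in each coordinate. Their volume is at least $\varepsilon^{2k+12}/2$.

*Step 1: confinement.* The point $y^*$ has energy zero and would be an equilibrium without the term $-\varepsilon\theta$. Hence $E(x)+\frac12|\dot y|^2$ is initially at most $2^{O(k)}\varepsilon$, and by lemma 1 it never increases. All terms of 5.1 are nonnegative on the cube, except for $-\varepsilon\theta-\lambda m^2\ge-2\varepsilon$. So $|x-y|^2$, and the values of $P$, $S(1-m)$ and $Qm$ at $x$, remain at most $2^{O(k)}\varepsilon$.

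For large $c_1$, lemma 3(i) shows that the clock part of $y(t)$ is always within $10^{-3}$ of $\gamma(\theta(t))$. Moreover, $S(1-m),Qm\le10^{-4}$ at $y(t)$. When $2^k\theta$ is an integer, this gives $Q\ge0.099$, $S\le0.001$ and $m\le0.002$. When $2^k\theta\in\mathbb Z+\frac12$, it gives $S\ge0.099$, $Q,R\le0.001$ and $m\ge0.998$. Consequently

$$c\le-\tfrac1{20}\ \text{ and }\ m\le\tfrac12\quad\text{if }2^k\theta\in\mathbb Z,\qquad\qquad c>1\quad\text{if }2^k\theta\in\mathbb Z+\tfrac12. \tag{5.3}$$

The first two inequalities also hold at time 0.

*Step 2: the weak signal.* Since $0\le x_r-x_{r'}\le g/2$, one has $-D\le\dot D\le-D+g/2$. In particular $D\ge D(0)e^{-t}>0$, and so $\dot g=-g+D/4$. It follows that

$$g(t)\ge\tfrac14D(0)\,te^{-t},\qquad D(t)+g(t)\le\tfrac1{100}e^{-t/2}. \tag{5.4}$$

Thus the swings of $r$ and $r'$ neither erase this signal nor restore it to its initial strength.

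*Step 3: the clock reaches its end.* Every trajectory of a net converges to an equilibrium (lemma 6 below gives an independent proof). Suppose that the limit has $\theta<1$. There $D=g=0$ by 5.4, and so $m=\sigma(c)$. The direction $v$ of lemma 3(iii) satisfies, by 2.3,

$$0\le\nabla E\cdot v\le-\varepsilon/2+2(1-m)v_S+2mv_Q .$$

Hence either $m>0$ and $\bar Q=0$, or $m<1$ and $\bar S=0$.

In the first case, 5.2 gives $p\le0.1$, $S=0$ and $R\ge0.1$. Then $c\le m-\lambda$, which contradicts $m=\sigma(c)>0$.

In the second case, $p\ge0.4$ and $Q=R=0$. The equation $m=\sigma((1+\lambda)m+S)<1$ forces $m=0$. Thus $\xi_S,\xi_Q,\xi_R$ are strictly negative at the limit, and these three units eventually decay as $e^{-t}$. For some constant $A$ and all large $t$, therefore, $c\ge(1+\lambda)m-Ae^{-t}$ and $\xi_r<1$. By 5.4, the function $\tilde m=e^tm$ then satisfies

$$\frac{d\tilde m}{dt}=\frac{e^t}2\big(\xi_r^++\xi_{r'}^+\big)\ge\max\Big\{\frac{D(0)t}{32}-\frac A2,\ (1+\lambda)\tilde m-A\Big\}.$$

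The first bound gives $\tilde m\to\infty$. The second then gives $d\tilde m/dt\ge\tilde m$ for large $t$. So $m$ is eventually positive and nondecreasing, which contradicts $m\to0$. Therefore $\theta\to1$.

*Step 4: the delays.* Let $t_0=0$, and for $0<j<2^k$ let $t_j$ be the first time that $2^k\theta=j$. By 5.3 and 5.4, $\xi_r(t_j)<0$. Let $t_j+u$ be the first later time at which $\xi_r=0$. By step 3 and 5.3, this time exists and precedes the first time that $2^k\theta=j+\frac12$, when $\xi_r>1$.

On $[t_j,t_j+u]$ both $r$ and $r'$ are saturated at 0. Hence $m\le\frac12$ there, and since $p\le\frac12$, unit $S$ is also saturated at 0. Thus $\dot c\le-c$ and $\dot D=-D$, so

$$c(t_j+u)\le-\tfrac1{20}e^{-u},\qquad g(t_j+u)=\big(g(t_j)+\tfrac u4D(t_j)\big)e^{-u}.$$

As $c+g/4=0$ at this moment, $g(t_j)+uD(t_j)/4\ge\frac15$. By 5.4, $u\ge2e^{t_j/2}$.

Induction gives $t_j/2\ge\exp^{(j)}(0)$. For $j=2^k-1$, the delay $u$ exceeds $\exp^{(2^k)}(0)$, as required. The last assertion follows from lemma 2, applied to an initial state of the open set whose coordinates are dyadic with $O(k)$ bits. ∎

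## 6 Upper Bounds

**Theorem 3** *There is a polynomial $\pi$ such that every net of size $M$ has the following properties.*

*(a) For every initial state, $[0,\infty)$ can be divided into at most $2^{\pi(M)}$ intervals, on each of which the trajectory stays in one cell.*

*(b) For $0<\delta<1$, the convergence time is at most $\exp^{(2^{\pi(M)})}(1/\delta)$ for all initial states outside a set of volume at most $\delta$.*

*(c) Given the net, a binary initial state and positive integers $t,q$, the state $y(t)$ can be computed within $2^{-q}$ in time $2^{\pi(M)}(t+q)^{O(1)}$.*

Throughout this section, $K$ denotes numbers bounded by $2^{M^{O(1)}}$, independent of the initial state and possibly different at each occurrence. Two consequences of Cramer's rule will be used for rational data of size $M^{O(1)}$. The pseudoinverse of a matrix has norm at most $K$, and an inconsistent linear system has residual at least $1/K$ at every point.

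### 6.1 The Length of a Trajectory

**Lemma 6** *The curve $x(t)$, $t\ge0$, has length at most $K$. In particular, $x$ and $y$ converge to the same equilibrium.*

**Proof:** For almost all $t$, the velocity $\dot x$ is the negative gradient of $E$ along the smallest face of the cube containing $x$.

If $E$ has a critical point on the affine hull of this face, let $E_0$ be its critical value. The pseudoinverse bound gives $|E(x)-E_0|\le K|\dot x|^2$. Otherwise $|\dot x|\ge1/K$, and the same inequality holds with $E_0=0$.

Thus $\operatorname{dist}(E(x),\Sigma)\le K|\dot x|^2$ for a fixed set $\Sigma$ of at most $3^d$ numbers. By 2.4, $\frac d{dt}E(x)=-|\dot x|^2$. Hence the length is at most

$$K\int_{-K}^K\operatorname{dist}(e,\Sigma)^{-1/2}\,de\le K .$$

So $x$ converges, and $\dot y=x-y$ gives the remaining assertion. ∎

### 6.2 The Number of Switches

By lemma 6, time can be divided into $K$ intervals on which $x$ travels a distance less than 1. On such an interval each unit avoids one of its two saturations. The substitution $y_p\mapsto1-y_p$ preserves the symmetry of the weights, so it may be assumed that all $\xi_p<1$.

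A unit known to keep $\xi_p\le0$ can be deleted from the equation $\dot\xi=-\xi+Wx+\beta$. A unit known to keep $\xi_p\ge0$ is linear. If $U$ is the set of the other units, there remains a system

$$\dot\xi=-\xi+Wx+\beta,\qquad x_p=\xi_p^+\ \ (p\in U),\qquad x_p=\xi_p\ \ (p\notin U), \tag{6.1}$$

with symmetric $W$. Call an interval *mixed* if every $\xi_p$, $p\in U$, takes both strict signs on it.

**Lemma 7** *If a trajectory satisfies 6.1 with $U\ne\emptyset$ on an interval $\mathcal I$, then $\mathcal I$ can be divided into at most $K$ intervals that are not mixed.*

On each resulting interval, one unit can be removed from $U$. Applying the lemma recursively, to depth at most $d$, therefore proves theorem 3(a).

**Proof:** For a nonvanishing curve $\phi$, let $\operatorname{rot}\phi$ be the length of $\phi/|\phi|$. The generalized Rolle theorem of Khovanskii and Yakovenko (1996) gives

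$$\operatorname{rot}\phi\le\operatorname{rot}\dot\phi+\pi \tag{6.2}$$

for smooth curves with $\phi,\dot\phi\ne0$, where $\pi$ is now the usual constant. (By Crofton's formula, $\operatorname{rot}\phi$ is $\pi$ times the mean number of zeros of $v\cdot\phi$ over unit vectors $v$, and Rolle's theorem applies to each $v$.)

*Case 1: $\mathcal I$ has length at most 1.* The vector $Y=(\xi,1)$ satisfies $\dot Y=AY+B(t)\xi_U$, where $A$ is constant and $\|A\|,\|B(t)\|\le K$. Let $z^\nu+c_1z^{\nu-1}+\dots+c_\nu$ be the characteristic polynomial of $A$. Put

$$\psi_j=\big((A^j+c_1A^{j-1}+\dots+c_jI)Y\big)_U .$$

Then $\psi_0=\xi_U$, and $\psi_\nu=0$ by the Cayley–Hamilton theorem. Differentiation gives

$$\dot\psi_j=\psi_{j+1}+C_j(t)\psi_0,\qquad \|C_j(t)\|\le K\qquad(0\le j<\nu). \tag{6.3}$$

Write this as $\dot\psi=\mathcal A(t)\psi$. After subdividing $\mathcal I$ into $K$ parts, it may be assumed that for any coefficients with these bounds the fundamental matrix $X$, normalized at the left endpoint $t_0$, satisfies $\|X-I\|\le\frac12$.

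Suppose that $\mathcal I$ contains $m$ nonoverlapping mixed intervals. In each, choose a time with $\psi_0\ne0$, and another time at which the coordinate that was largest in modulus has the opposite sign. The two directions of $\psi_0$ are more than $d^{-1/2}$ apart. Thus $\operatorname{rot}\psi_0\ge m/\sqrt d$ for every sufficiently close nonvanishing perturbation of $\psi_0$. One may therefore replace the $C_j$ by smooth $L^1$-approximations with the same bounds, and perturb $\psi(t_0)$ slightly, also in complex directions.

Factor $X=\mathsf L\mathsf R$, with $\mathsf L$ block lower triangular and $\mathsf R$ block upper triangular with identity diagonal blocks. The diagonal blocks $\mathsf L_j$ of $\mathsf L$ are Schur complements in leading submatrices of $X$. Since $\|X-I\|\le\frac12$, they exist, and $\mathsf L_j,\mathsf L_j^{-1},\dot{\mathsf L}_j$ are bounded by $K$. In the identity

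$$\dot{\mathsf R}\mathsf R^{-1}=\mathsf L^{-1}\mathcal A\mathsf L-\mathsf L^{-1}\dot{\mathsf L},$$

the left side is strictly block upper triangular. The right side vanishes above the first block superdiagonal, and on that superdiagonal its blocks are $\mathsf L_j^{-1}\mathsf L_{j+1}$. Hence $\phi=\mathsf R\psi(t_0)$ satisfies

$$\psi_0=\mathsf L_0\phi_0,\qquad \dot\phi_j=\mathsf L_j^{-1}\mathsf L_{j+1}\phi_{j+1},\qquad \dot\phi_{\nu-1}=0 .$$

Choose the complex blocks of $\psi(t_0)$ from last to first so that no $\phi_j$ vanishes. Each choice need only avoid a smooth curve in a space of real dimension at least 2.

Multiplication by a matrix function that is bounded by $K$, together with its inverse and derivative, changes $\operatorname{rot}$ to at most $K(\operatorname{rot}+1)$. With 6.2 this gives $\operatorname{rot}\phi_j\le K(\operatorname{rot}\phi_{j+1}+1)$. As $\nu\le d+1$, it follows that $\operatorname{rot}\psi_0\le K$, and so $m\le K$.

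Now divide $\mathcal I$ greedily into maximal closed intervals that are not mixed. Each has positive length, since otherwise there would be infinitely many disjoint mixed intervals. The union of two consecutive ones is mixed. Hence there are at most $K$ of them.

For longer intervals, consider the linear system

$$\xi^*_U=0,\qquad \xi^*=W\xi^*+\beta. \tag{6.4}$$

*Case 2: system 6.4 is inconsistent.* Then $|x_U|+|Wx+\beta-x|\ge1/K$ everywhere. By lemma 6, divide $\mathcal I$ into $K$ pieces on which $x$ travels at most $\alpha$, where $\alpha=1/K$ is sufficiently small. Pieces of duration at most 1 are covered by case 1.

Any other piece contains a time with $|\dot x|\le\alpha$. Outside $U$, the vector $Wx+\beta-x$ equals $\dot x$. So at this time some $p\in U$ has $x_p\ge1/K$ or $|(Wx+\beta)_p|\ge1/K$, with a bound independent of the small $\alpha$. The quantity in question then keeps its sign on the whole piece. Thus either $\xi_p>0$ throughout, or $e^t\xi_p$ is strictly monotone. At most one more cut leaves intervals that are not mixed.

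*Case 3: system 6.4 has a solution $\xi^*$.* Let $\mathcal V$ be the span of all $W^j\mathbf e_p$ with $j\ge0$ and $p\in U$, and let $\Pi$ be the orthogonal projection onto $\mathcal V$. By symmetry, $\Pi$ commutes with $W$. Put

$$z=e^t\Pi(\xi-\xi^*),\qquad u=e^t\Pi(x-\xi^*).$$

Then $\dot z=Wu$ and $z_U=e^t\xi_U$. Since $x-\xi$ is supported on $U$, one has $u_p=z_p^+$ on $U$ and $u_p=z_p$ elsewhere. If $u$ ever vanishes, then $z$ is constant by uniqueness, and $\mathcal I$ is not mixed. Otherwise put $\hat u=u/|u|$ and $\rho=\hat u\cdot W\hat u$.

Let $W'$ be obtained from $W$ by zeroing the rows and columns of those $p\in U$ for which currently $z_p\le0$. Almost everywhere,

$$\dot{\hat u}=(W'-\rho I)\hat u,\qquad \dot\rho=2|\dot{\hat u}|^2 .$$

List the eigenvalues of all possible matrices $W'$. There are at most $d2^d$, and $\rho$ lies between the extreme ones. For consecutive values $\lambda<\lambda'$ in the list, $(W'-\lambda I)(W'-\lambda'I)$ is positive semidefinite. Evaluating it on $\hat u$ gives Temple's inequality

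$$|\dot{\hat u}|^2\ge(\rho-\lambda)(\lambda'-\rho).$$

While the nondecreasing function $\rho$ crosses this gap, $\hat u$ travels at most

$$\int_\lambda^{\lambda'}\frac{d\rho}{2\sqrt{(\rho-\lambda)(\lambda'-\rho)}}=\frac\pi2 .$$

Also $\hat u$ is at rest while $\rho$ is constant. Hence $\hat u$ has length at most $K$.

Divide $\mathcal I$ into $K$ pieces on which $\hat u$ travels at most a sufficiently small $\alpha=1/K$. Again only pieces longer than 1 need attention, and each contains a time with $|\dot{\hat u}|\le\alpha$. At this time put $\mu=|\hat u_U|+|(W\hat u)_U|$. Outside $U$, the vector $W\hat u-\rho\hat u$ equals $\dot{\hat u}$. So $|W\hat u-\rho\hat u|\le K(\mu+\alpha)$, and consequently

$$|(W^j\hat u)_U|\le K(\mu+\alpha)\qquad(0\le j<d).$$

The rational linear map $v\mapsto((W^jv)_U)_{j<d}$ has kernel $\mathcal V^\perp$. Its value on the unit vector $\hat u\in\mathcal V$ therefore has norm at least $1/K$. Thus $\mu\ge1/K$, with a bound independent of the small $\alpha$.

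For some $p\in U$, either $\hat u_p$ or $(W\hat u)_p$ then keeps a strict sign on the piece. So $z_p$ is positive or strictly monotone, and one more cut finishes the proof. ∎

### 6.3 The Convergence Time

For $t\ge1$, let $A_t$ be the set of states in the cube whose trajectory stays in some cell during $[0,t]$ but leaves that cell later. It will first be shown that

$$\operatorname{vol}A_t\le K/t. \tag{6.5}$$

Fix a cell and one of its inequalities. The matrix of the affine system in the cell is block triangular with symmetric diagonal blocks, so its eigenvalues are real. Along the affine flow started at $y$, the slack of the inequality at time $u$ is

$$\sum_{\lambda,j}c_{\lambda j}(y)\,u^je^{\lambda u}, \tag{6.6}$$

with real $\lambda$, $j\le d$ and affine functions $c_{\lambda j}$. The exponents and the coefficients of these functions come from the partial fraction expansion of the resolvent of a rational matrix. They, and the differences of exponents, are algebraic numbers of degree and logarithmic height $M^{O(1)}$. By Liouville's inequality, the nonzero ones have modulus between $1/K$ and $K$.

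If all $c_{\lambda j}$ vanish identically, the inequality cannot become violated. Otherwise take the lexicographically largest $(\lambda,j)$ with $c_{\lambda j}\not\equiv0$. For $u\ge1$, the other terms of 6.6 total at most $(K/u)\,u^je^{\lambda u}$ in modulus. A zero at a time $u\ge t$ therefore forces $|c_{\lambda j}(y)|\le K/t$.

This confines $y$ to a part of the cube of volume at most $K/t$. (If $c_{\lambda j}$ is constant, that part is empty unless $t\le K$.) Summing over all cells and inequalities proves 6.5.

The inverse of the time-$s$ flow of 2.1 is $e^{Ks}$-Lipschitz. So the initial states with $y(s)\in A_t$ have volume at most $K_0e^{K_0s}/t$, for a fixed $K_0\le2^{M^{O(1)}}$. Let $B$ be the bound from part (a), and define

$$s_0=0,\qquad s_{j+1}=s_j+BK_0e^{K_0s_j}/\delta .$$

Outside a set of initial states of volume at most $\delta$, one has $y(s_j)\notin A_{s_{j+1}-s_j}$ for every $j<B$.

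The division in part (a) has fewer than $B$ cut points. Hence the trajectory stays in one cell during some window $[s_j,s_{j+1}]$ with $j<B$. Outside the exceptional set it then never leaves that cell. Finally, $s_B\le\exp^{(2B)}(K/\delta)$, which proves theorem 3(b) after enlarging the polynomial.

### 6.4 The Computational Power

To prove theorem 3(c), divide $[0,t]$ into steps of a sufficiently small length $1/K$, and fix a small tolerance $\zeta$. Within a step, choose a cell containing the current point. Follow its affine system until one of its inequalities is violated by $\zeta$, then choose a new cell and continue.

The vector field used differs from the true one by at most $\sqrt d\,\zeta$. Since the step is short, the computed excitations stay within $\zeta/8$ of those of the exact trajectory from the step's starting point. Between consecutive choices of a cell, an exact excitation must therefore cross one of the levels $\pm\zeta/2$, $1\pm\zeta/2$.

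By part (a), each exact excitation consists of at most $K$ exponential polynomials with real exponents and order at most $d+1$. Each nonconstant one takes a given value at most $d$ times. Hence there are at most $K$ changes of cell in a step.

Each affine stage can be carried out with error $\zeta^2$ in time polynomial in $K$ and $\log(1/\zeta)$, using Taylor polynomials, real root isolation and rounding. Over the first $K+1$ stages these errors alter the excitations by less than $\zeta/8$, so the count just given remains valid. At the end of a step, project the point onto the cube, which does not increase its error.

By Gronwall's inequality, the final error is at most $Kte^{Kt}\zeta$. Taking $\log(1/\zeta)=K(t+q)$ completes the proof of theorem 3. ∎

**Corollary 1** *A language is decided by a family of nets of polynomial size in time $2^{n^{O(1)}}$ if and only if it belongs to EXP/poly. For families constructible in polynomial time, the corresponding class is EXP.*

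**Proof:** Theorem 1 gives one direction. Advice bits are treated as fixed input bits and absorbed into the label of the loading unit. Conversely, theorem 3(c) determines the output in exponential time, with the net either supplied as advice or constructed from $n$. ∎

## 7 Conclusions and Open Problems

For saturated-linear symmetric nets with rational weights, the power of polynomial size and exponential time has been identified as EXP/poly. The convergence time can be a tower of exponential height, and outside a small set of initial states it is bounded by such a tower.

Some exceptional set is unavoidable for real initial states, since a trajectory may start arbitrarily close to an unstable equilibrium. It remains open whether a tower bound holds for *every binary* initial state. The argument of section 6.3 would then need lower bounds on particular nonzero numbers defined by nested exponential equations. The power of polynomial-size nets with no time limit is also undetermined.

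Both constructions use exact cancellations between weights and very small signals. Nothing is claimed about their behavior under noise, under perturbed weights, or with smooth activation functions.
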